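# The price of synchrony under sinusoidal power flows: a sharp bound for droop control and a counterexample for distributed PI-control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resistive losses that a microgrid incurs in staying synchronized are usually computed as the $\mathcal H_2$ norm of a linearized model. We ask whether this norm describes the stationary losses when the power flows are sinusoidal. We consider identical inverters under independent white disturbances, with constant voltage magnitudes and no scheduled line flows. Lines have a common resistance-to-reactance ratio, and resistances enter only the loss measure. For droop control, we prove that the losses are less than twice the $\mathcal H_2$ prediction on every network and at every noise level. The factor two is sharp. The ratio tends to one, uniformly in size and topology, as the noise becomes small relative to the weakest cut of the network. Distributed averaging PI-control always outperforms droop control in the linear model, but this ranking can be reversed. We construct a meshed network on which, for all sufficiently small averaging gains, its stationary losses stay bounded away from zero as the noise vanishes. This cannot happen on a radial network, and a suitable dither on the communication links rules it out on every network.

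## I. Introduction

Inverters in an islanded microgrid commonly regulate frequency in two layers. Droop control synchronizes the units and divides the load among them. A secondary layer, such as distributed averaging proportional-integral (DAPI) control [1], then removes the frequency offset. Under persistent disturbances, synchronization requires a continual exchange of power, part of which is dissipated in the lines.

Bamieh and Gayme [2] called this dissipation the *price of synchrony* and expressed it as an $\mathcal H_2$ norm. For identical droop-controlled units it grows linearly with their number and is independent of topology [2], [3]. Tegling, Andreasson, Simpson-Porco and Sandberg [4] showed that DAPI control strictly lowers this norm, and that weak averaging is often the best tuning. Later work has treated communication design [5], step disturbances [6] and heterogeneous ratings [7]. Noise in the frequency measurements is known to be able to cancel the advantage of DAPI control [8], [9].

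These performance results concern linear models, and small disturbances alone do not justify the linearization. The results are applied to arbitrarily large networks, in which distant phases need not be close. They also describe an infinite time horizon. A meshed network can have many stable equilibria with power circulating around its loops [10], and white noise eventually takes the system near each of them. It is therefore unclear whether the linear growth, the independence of topology or the ranking of the controllers holds for the nonlinear system.

We address these questions by restoring the sinusoidal power flows while keeping the other assumptions of [4], at an operating point without line flows. For droop control the linear theory is reliable. It underestimates the losses by less than a factor of two, whatever the network and the noise level, and its relative error vanishes uniformly when the noise is small compared with the weakest cut. For DAPI control it can fail completely. On a particular meshed network with weak averaging, the ratio of DAPI losses to droop losses tends to infinity as the noise tends to zero, even with exact measurements.

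The droop result is an inequality for the plane rotator (XY) model: on any weighted graph with $N$ nodes, the mean energy above the ground state is at most $N-1$ times the temperature. On reflection-positive periodic lattices this follows from the infrared bound of Fröhlich, Simon and Spencer [11]. We are not aware of an earlier proof for general graphs. Ours combines a local Ward identity of the kind used by Aizenman and Simon [12] with the Lee–Yang theorem [13], [14]. The counterexample uses the small-noise method of Freidlin and Wentzell [15]. It is related to Landauer's observation [16] that a system out of thermal equilibrium need not prefer its state of least energy.

Section II describes the model. Section III states the results on losses, and Section IV considers their consequences for controller design. Section V discusses limitations. The longer proofs are in the appendix.

## II. Problem setup

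Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, Kron-reduced network of $N\ge2$ inverters. The line $e_{ij}$ has conductance $g_{ij}>0$ and susceptance $b_{ij}>0$, and $L_B$ is the graph Laplacian with weights $b_{ij}$. Phase angles are taken modulo $2\pi$, and $\theta_{ij}=\theta_i-\theta_j$. The imaginary unit is $\mathbf j$.

### A. Droop control

Let $\omega_i$ be the frequency deviation at node $i$ and $P_i$ the power it injects into the lines. Under droop control,

$$\dot\theta_i=\omega_i,\qquad \tau_i\dot\omega_i=-\omega_i-m_iP_i+\sigma w_i. \tag{1}$$

Here $m_i>0$ is the droop coefficient and $\tau_i>0$ is a filter time constant. The $w_i$ are independent unit white noises, and $\sigma>0$.

### B. Distributed averaging PI-control

DAPI control adds an integral state $\Omega_i$:

$$
\begin{aligned}
\dot\theta_i&=\omega_i,\\
\tau_i\dot\omega_i&=-\omega_i-m_iP_i+\Omega_i+\sigma w_i,\\
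k_i\dot\Omega_i&=-\omega_i-\textstyle\sum_j c_{ij}(\Omega_i-\Omega_j).
\end{aligned}\tag{2}
$$

Here $k_i>0$, and the gains $c_{ij}=c_{ji}\ge0$ define a communication Laplacian $L_C$.

### C. Power flow

We take unit voltage magnitudes and assume that the setpoints match the local loads, so that no flow is scheduled on the lines. Then

$$P_i=\sum_j b_{ij}\sin\theta_{ij}=\frac{\partial U}{\partial\theta_i},\qquad U(\theta)=\sum_{e_{ij}\in\mathcal E}b_{ij}(1-\cos\theta_{ij}). \tag{3}$$

As in [2]–[4], resistances are left out of the dynamics. We call the equilibrium with equal phases and $\omega=\Omega=0$ the *nominal state*. Linearizing there gives the systems studied in [4].

### D. System performance

The power dissipated in the lines is

$$\mathbf P^{\rm loss}=\sum_{e_{ij}\in\mathcal E}g_{ij}\,|e^{\mathbf j\theta_i}-e^{\mathbf j\theta_j}|^2 .$$

We write $\mathcal P_{\rm std}$ and $\mathcal P_{\rm DAPI}$ for $\lim_{t\to\infty}\mathbb E\,\mathbf P^{\rm loss}(t)$ under (1) and (2), respectively.

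## III. Performance analysis

We use the model of Section II with the three assumptions of [4]:

1. *Identical inverters:* $m_i=m$, $\tau_i=\tau$ and $k_i=k$.
2. *Uniform lines:* $g_{ij}=\alpha b_{ij}$, so that $\mathbf P^{\rm loss}=2\alpha U$.
3. *Communication along the lines:* $L_C=\gamma L_B$ with $\gamma>0$.

We identify states that differ by a common rotation of all phases. Each system then has a unique stationary distribution, to which it converges from every initial state. Indeed, the states other than $\theta$ obey a stable linear system driven by noise and by the bounded signal $\nabla U$, which gives existence. Removing $\nabla U$ leaves a controllable linear system, so by Girsanov's theorem the transition laws are mutually equivalent. Doob's theorem gives uniqueness and convergence.

The linear theory [4] predicts the losses $\sigma^2\|H_{\rm std}\|_2^2$ and $\sigma^2\|H_{\rm DAPI}\|_2^2$, where

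$$\|H_{\rm std}\|_2^2=\frac{\alpha(N-1)}{2m},\qquad 
\|H_{\rm DAPI}\|_2^2=\frac{\alpha}{2m}\sum_{i=2}^N\Big(1+\frac{\gamma\tau\lambda_i+k}{\gamma\lambda_i(\gamma\tau\lambda_i+k)+k^2m\lambda_i}\Big)^{-1} \tag{4}$$

and $\lambda_2\le\dots\le\lambda_N$ are the nonzero eigenvalues of $L_B$. The second norm is always the smaller one.

### A. Losses under droop control

Let $b_{\rm cut}$ be the least total susceptance of a set of lines whose removal disconnects $\mathcal G$. Define

$$\rho=\frac{\mathcal P_{\rm std}}{\sigma^2\|H_{\rm std}\|_2^2},\qquad \delta=\frac{\sigma^2}{2m\,b_{\rm cut}}.$$

**Theorem 1.** *Consider (1), (3) under Assumptions 1–2, on any connected network and with any $\sigma>0$.*

*(a) We have $\rho<2$, that is,*

$$\boxed{\ \mathcal P_{\rm std}<\frac{\alpha\sigma^2}{m}(N-1).\ }$$

*The supremum of $\rho$ over complete graphs with equal susceptances is $2$.*

*(b) Moreover,*

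$$\boxed{\ 1-4\,\delta^{1/2}\le\rho\le1+9\,\delta^{1/10}.\ }$$

*Proof.* See Appendices A and B.

Part (a) limits the influence of topology. No arrangement of lines can double the predicted losses, although the number of lines may be of order $N^2$. Part (b) involves neither $N$ nor $\lambda_2$. Since $b_{\rm cut}\ge\min b_{ij}$, one fixed bound on the noise gives a prescribed relative accuracy in all networks whose lines have a given minimum strength.

Large instantaneous losses are also unlikely.

**Corollary 2.** *Under the assumptions of Theorem 1, in stationarity and for every $x>1$,*

$$\mathbb P\big\{\mathbf P^{\rm loss}\ge2x\,\sigma^2\|H_{\rm std}\|_2^2\big\}\le(xe^{1-x})^{N-1}.$$

*Proof.* See Appendix A.

### B. Losses under DAPI control

No bound of the form in Theorem 1(a) holds for DAPI control, even with a constant that depends on the network and the gains.

**Theorem 3.** *Consider (2), (3) under Assumptions 1–3. For any $m,k,\tau,\alpha>0$ there are a connected network and a $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$,*

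$$\boxed{\ \liminf_{\sigma\to0}\mathcal P_{\rm DAPI}>0.\ }$$

*In particular, $\mathcal P_{\rm DAPI}/\mathcal P_{\rm std}\to\infty$ as $\sigma\to0$.*

*Proof.* See Appendices C and D.

The network consists of a hub joined to many hexagonal loops by spokes of unequal strength. Informally, the mechanism is as follows. A rare disturbance makes the hub slip a full cycle. The lines cannot distinguish the new phase from the old one, but the hub's integrator records the slip. Averaging passes this offset to the other nodes in proportion to their spoke strengths, so repeated slips wind each hexagon into a state with a circulating flow.

The spokes are chosen so that their pulls on the hub cancel in the wound state. The hub can then no longer hold a slip, and the way back is far less likely than the way in.

### C. Radial networks

Loops are necessary for this behavior.

**Proposition 4.** *Consider (2), (3) under Assumptions 1–3, with fixed gains on a fixed tree. Then $\sigma^{-2}\mathcal P_{\rm DAPI}\to\|H_{\rm DAPI}\|_2^2$ as $\sigma\to0$. Hence $\mathcal P_{\rm DAPI}<\mathcal P_{\rm std}$ for all sufficiently small $\sigma$.*

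*Proof.* See Appendix E.

## IV. Control design for guaranteed losses

### A. Communication gain

If $m\tau\lambda_N\le1$, every term of the DAPI norm in (4) increases with $\gamma$. The linear model then recommends the weakest feasible averaging [4], [8]. In the network of Theorem 3, $mkL_B$ is a fixed matrix, so this condition holds whenever $\tau/k$ is small enough. Tuning by the $\mathcal H_2$ norm can thus lead directly into the range $(0,\gamma_0)$ in which that norm is misleading.

### B. Dithered averaging

The guarantees of droop control can be recovered by adding artificial noise. Let the two ends of each communication link share a unit white noise $w_{ij}=-w_{ji}$, independent of all other noises. Replace the last equation of (2) by

$$k\dot\Omega_i=-\omega_i-\sum_jc_{ij}(\Omega_i-\Omega_j)+\sigma\sum_j\sqrt{c_{ij}}\,w_{ij}. \tag{5}$$

The added terms sum to zero over the network, so they do not affect the regulation of the average frequency.

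**Proposition 5.** *Under Assumptions 1–3, the controller (5) has the same stationary phase distribution as droop control. Theorem 1 and Corollary 2 therefore apply to it.*

*Proof.* Consider the density proportional to

$$\exp\Big(-\frac{2mU(\theta)+\tau|\omega|^2+k|\Omega|^2}{\sigma^2}\Big). \tag{6}$$

The flow $\dot\theta=\omega$, $\tau\dot\omega=-m\nabla U+\Omega$, $k\dot\Omega=-\omega$ preserves both volume and the exponent. The remaining terms are Ornstein–Uhlenbeck dynamics in $\omega$ and in $\Omega$, and each preserves its Gaussian factor. Hence (6) is stationary, and it is unique by the argument in Section III. Deleting $\Omega$ gives the same computation for (1). ∎

This design requires knowledge of $\sigma$. It also gives up the reduction in (4) in exchange for a bound that holds on every network.

## V. Discussion

The two conclusions of the linear theory differ in their robustness. In the model considered here, the droop formula is an upper bound up to a sharp factor of two, and it is uniformly accurate at low noise. The advantage of DAPI control persists on a given radial network at low noise, but a meshed network can reverse it by an unbounded factor. Formula (6) explains the difference. Droop control weights each phase configuration by its energy, which is proportional to its losses. Undithered averaging dissipates energy without matching fluctuations, and so loses this property.

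Theorem 3 concerns the stationary distribution of a large, specially constructed network. The transitions behind it are rare events, and it does not contradict (4) as a description of behavior near the nominal state. Theorem 1 relies on (6), which in general fails with scheduled flows or with resistances in the dynamics. We do not expect the exponent $1/10$ to be optimal. It also remains open whether DAPI control outperforms droop control on radial networks at every noise level.

## Appendix

### A. Proof of Theorem 1(a) and Corollary 2

Put $J_{ij}=2mb_{ij}/\sigma^2$, with $J_{ij}=0$ when there is no line, and let $U_J=\sum_{i<j}J_{ij}(1-\cos\theta_{ij})$. By (6), the stationary phases have density proportional to $e^{-U_J}$. Write $\langle\cdot\rangle$ for the corresponding mean, and set

$$G_{ij}=\langle\cos\theta_{ij}\rangle,\qquad E(J)=\langle U_J\rangle,\qquad \Phi(J)=-\log\int e^{-U_J}d\theta .$$

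Then $\rho=2E(J)/(N-1)$. We use two classical results, valid for all couplings $J_{ij}\ge0$.

- *Ginibre's inequalities* [17]. For integer vectors $p,q$, we have $\langle\cos p^T\theta\rangle\ge0$ and $\operatorname{Cov}(\cos p^T\theta,\cos q^T\theta)\ge0$.
- *The Lee–Yang theorem for plane rotators* [13], [14]. The integral $\int\exp\big(\sum_{i<j}J_{ij}\cos\theta_{ij}+\sum_ih_i\cos\theta_i\big)d\theta$ is nonzero if $\operatorname{Re}h_i>0$ for all $i$.

By Hurwitz's theorem, the second result remains true when some of the fields $h_i$ are fixed at zero. Also, $G_{ij}>0$ on a connected graph, because $e^{J\cos\theta}$ has positive Fourier coefficients for $J>0$.

Fix nodes $a\ne r$. Integration by parts in $\theta_a$ gives the Ward identity

$$G_{ar}=\sum_jJ_{aj}\langle\sin\theta_{ar}\sin\theta_{aj}\rangle. \tag{7}$$

Since $\sin\theta_{ar}\sin\theta_{aj}=\cos\theta_{jr}-\cos\theta_{ar}\cos\theta_{aj}$, this is equivalent to

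$$(1+\kappa_{ar})G_{ar}=\sum_jJ_{aj}(G_{jr}-G_{ar}G_{aj}), \tag{8}$$

where $\kappa_{ar}=G_{ar}^{-1}\sum_jJ_{aj}\operatorname{Cov}(\cos\theta_{ar},\cos\theta_{aj})$.

**Lemma 6.** *On a connected graph, $\kappa_{ar}\le(1-G_{ar}^2)^{1/2}$.*

*Proof.* Fix $\theta_a=0$ and multiply all couplings at $a$ by a complex number $h$. The other nodes then see the fields $hJ_{aj}$. Their partition function $Z(h)$ is nonzero for $\operatorname{Re}h>0$, so $M(h)=\langle\cos\theta_r\rangle_h$ is analytic there. It satisfies $M(1)=G_{ar}$ and $M'(1)=\kappa_{ar}G_{ar}$.

We first show that $\operatorname{Re}M\ge0$. Take $K$ copies of this system and one new angle $\varphi$ with field $h_0$. Couple $\varphi$ to each copy of $r$ with strength $1/K$. The resulting partition function, divided by $Z(h)^K$, is

$$\int e^{h_0\cos\varphi}\big\langle e^{\cos(\varphi-\theta_r)/K}\big\rangle_h^K\,d\varphi .$$

It has no zeros with $\operatorname{Re}h_0>0$. Since $\langle\sin\theta_r\rangle_h=0$, it converges as $K\to\infty$, locally uniformly in $h_0$, to $2\pi I_0(h_0+M(h))$, where $I_0$ is the modified Bessel function. By Hurwitz's theorem the limit has no zeros with $\operatorname{Re}h_0>0$ either. As $I_0$ has zeros on the imaginary axis, $\operatorname{Re}M(h)\ge0$.

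Write $G=G_{ar}$ and $\kappa=\kappa_{ar}$. On the unit disk define

$$\psi(u)=\frac{M(h)-G}{M(h)+G},\qquad h=\frac{1+u}{1-u}.$$

Then $|\psi|\le1$, $\psi(0)=0$ and $\psi'(0)=\kappa$. For real $u$ we have $0\le M\le1$, so $\psi(u)\le(1-G)/(1+G)$. This excludes $\psi(u)\equiv u$, so $\kappa<1$ by the Schwarz lemma.

Assume $\kappa>0$, since otherwise there is nothing to prove. The Schwarz–Pick lemma, applied to $\psi(u)/u$, gives

$$\psi(u)\ge u\,\frac{\kappa-u}{1-\kappa u},\qquad 0<u<1.$$

Choose $u$ with $\kappa=2u/(1+u^2)$. The right-hand side is then $u^2$. Thus $u^2\le(1-G)/(1+G)$, which says that $G\le(1-u^2)/(1+u^2)=(1-\kappa^2)^{1/2}$. ∎

*The upper bound.* Fix $r$. Divide (8) by $G_{ar}$ and sum over $a\ne r$. The right-hand side of (8) vanishes for $a=r$, so that term may be included. Grouping by lines gives

$$\sum_{a\ne r}(1+\kappa_{ar})=\sum_{i<j}J_{ij}\Big(\frac{G_{ir}}{G_{jr}}+\frac{G_{jr}}{G_{ir}}-2G_{ij}\Big)\ge2E(J).$$

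By Lemma 6,

$$\rho\le1+\frac1{N-1}\sum_{a\ne r}(1-G_{ar}^2)^{1/2}<2. \tag{9}$$

*Sharpness.* Let $J_{ij}=\beta/N$ for all pairs, with $0<\beta<2$. Let $G$ be the common value of $G_{ij}$ for $i\ne j$. Ginibre's first inequality gives $\langle\sin\theta_{ar}\sin\theta_{aj}\rangle\le G_{jr}/2$. As in [12], (7) then yields

$$G\le\frac{\beta}{2N}\big(1+(N-2)G\big).$$

Hence $G\to0$ and $\rho=\beta(1-G)\to\beta$ as $N\to\infty$. Now let $\beta\uparrow2$. ∎

*Proof of Corollary 2.* For $0<s<1$, (9) gives

$$\log\langle e^{(1-s)U_J}\rangle=\Phi(J)-\Phi(sJ)=\int_s^1E(tJ)\frac{dt}t\le(N-1)\log\frac1s .$$

Apply Markov's inequality to the event $U_J\ge x(N-1)$, with $s=1/x$. ∎

### B. Proof of Theorem 1(b)

Let $L_J$ be the Laplacian with weights $J$, with row and column $r$ deleted. Vectors are extended by zero at $r$. If every cut has weight at least $c$, then

$$[(L_J+\Lambda I)^{-1}]_{ii}\le(c\Lambda)^{-1/2}\qquad\text{for all }\Lambda>0. \tag{10}$$

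This follows from a sorting argument in the spirit of Fiedler [18]. Given $f$, order the numbers $|f_i|$ as $0=x_0\le\dots\le x_{N-1}$. Each gap is spanned by lines of total weight at least $c$, so $f^TL_Jf\ge c\sum_l(x_l-x_{l-1})^2$. Hence

$$\max_if_i^2=\sum_l(x_l-x_{l-1})(x_l+x_{l-1})\le2|f|\Big(\frac{f^TL_Jf}{c}\Big)^{1/2}\le\frac{f^T(L_J+\Lambda I)f}{(c\Lambda)^{1/2}},$$

which is equivalent to (10). For our couplings, $c=1/\delta$.

*Lower bound.* We may assume $\delta^{1/2}\le1/4$. For a line $e_{ij}$ with incidence vector $u$, put $f=(L_J+I)^{-1}u$ and $R_{ij}=u^Tf$. Let $\partial_f$ denote the derivative in the direction $f$. Integration by parts gives

$$R_{ij}G_{ij}=\langle\sin\theta_{ij}\,\partial_fU_J\rangle,\qquad \langle(\partial_fU_J)^2\rangle=\langle\partial_f^2U_J\rangle\le f^TL_Jf\le R_{ij}.$$

The Cauchy–Schwarz inequality, used as in Mermin's argument [19], gives $R_{ij}G_{ij}^2\le\langle\sin^2\theta_{ij}\rangle\le1-G_{ij}^2$. Therefore

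$$1-G_{ij}\ge1-(1+R_{ij})^{-1/2}\ge\tfrac12R_{ij}\big(1-\tfrac34R_{ij}\big).$$

By (10), $R_{ij}\le4\delta^{1/2}$ and

$$\sum_{i<j}J_{ij}R_{ij}=\operatorname{tr}L_J(L_J+I)^{-1}\ge(N-1)(1-\delta^{1/2}).$$

Thus $\rho\ge(1-3\delta^{1/2})(1-\delta^{1/2})\ge1-4\delta^{1/2}$.

*Upper bound.* The correlations $G_{ar}$ in (9) may be small in a large network. We therefore add weak auxiliary lines that bring them close to one on average.

Put $t=\delta^{1/10}$ and $\varepsilon=t^2$. By part (a), we may assume $t\le1/2$. Form $J'$ from $(1-t)J$ by adding $\varepsilon$ to the coupling between $r$ and every other node. Let $G'$ and $\rho'$ refer to $J'$.

The function $\Phi$ is concave, its partial derivatives $1-G_{ij}$ lie in $[0,1]$, and $E(J)=J\cdot\nabla\Phi(J)$. Hence

$$tE(J)\le\Phi(J)-\Phi((1-t)J)\le\Phi(J)-\Phi(J')+\varepsilon(N-1)\le\frac{tE(J')}{1-t}+\varepsilon(N-1).$$

Since $\rho'<2$, this gives

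$$\rho\le\frac{\rho'}{1-t}+2t\le\rho'+6t. \tag{11}$$

Let $C_{ij}=G'_{ij}-G'_{ir}G'_{jr}$ for $i,j\ne r$. This matrix is the sum of the covariance matrices of $(\cos\theta_{ir})$ and $(\sin\theta_{ir})$, so it is positive semidefinite.

Both covariance matrices have nonnegative entries. For the first, this is Ginibre's second inequality. For the second, fix $\theta_r=0$ and expand the density in the variables $\cos\theta_i,\sin\theta_i$. All coefficients are nonnegative, and so are the integrals of all monomials.

Apply (8) and Lemma 6 with $(a,r)$ replaced by $(r,i)$. This gives $\varepsilon\sum_jC_{ij}\le\sum_jJ'_{rj}C_{ij}\le2$, so $\|C\|\le2/\varepsilon$. In addition,

$$\operatorname{tr}(L_{J'}C)=\sum_{i<j}J'_{ij}\big(2-2G'_{ij}-(G'_{ir}-G'_{jr})^2\big)\le2E(J')\le2(N-1).$$

Now use $I\preceq\Lambda(L_{J'}+\Lambda I)^{-1}+L_{J'}/\Lambda$, together with (10) for $c=1/(2\delta)$. Choosing $\Lambda=(\varepsilon^2c)^{1/3}=2^{-1/3}t^{-2}$ gives

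$$\frac{\operatorname{tr}C}{N-1}\le\frac2\varepsilon\Big(\frac\Lambda c\Big)^{1/2}+\frac2\Lambda=\frac4\Lambda .$$

Since $C_{aa}=1-(G'_{ar})^2$, (9) and the Cauchy–Schwarz inequality give $\rho'\le1+2\Lambda^{-1/2}\le1+3t$. By (11), $\rho\le1+9t$. ∎

### C. Small-noise estimates for DAPI control

Put

$$\xi=k\Omega,\quad z=\theta+\xi,\quad \tilde U=mkU,\quad L=mkL_B,\quad \mu=\frac{\gamma}{mk^2},\quad \eta=\xi-\nabla\tilde U(\theta).$$

With $v=k\sigma w$, system (2) becomes

$$\dot\theta=\omega,\qquad k\tau\dot\omega=-k\omega+\eta+v,\qquad \dot z=-\mu L\xi. \tag{12}$$

We also consider deterministic inputs $v$, and call $\int|v|^2dt$ their *cost*. Define

$$W=\tilde U+\tfrac12k\tau|\omega|^2+\tfrac12|\xi|^2,\qquad D=\xi^TL\xi .$$

The energy $W$ has compact sublevel sets and vanishes only at the nominal state. For deterministic inputs,

$$\dot W=-k|\omega|^2-\mu D+\omega^Tv\le-\frac k2|\omega|^2-\mu D+\frac{|v|^2}{2k}. \tag{13}$$

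**Lemma 7.** *Fix the network, $k$, $\tau$, and upper bounds on $W(0)$ and on the cost. Then $\int_0^t(|\omega|^2+|\eta|^2)$ is bounded uniformly in $t\ge0$ and $\mu\in(0,1]$.*

*Proof.* By (13), the quantities $W$, $\int|\omega|^2$ and $\mu\int D$ are bounded. Hence $\eta$ and $\omega$ are bounded. Since $|L\xi|^2\le\|L\|D$, the derivative $\dot\eta=-(I+\nabla^2\tilde U)\omega-\mu L\xi$ is bounded in $L^2$. By (12),

$$\int_0^t|\eta|^2=k\tau\big[\eta^T\omega\big]_0^t-k\tau\int_0^t\dot\eta^T\omega+\int_0^t\eta^T(k\omega-v).$$

The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 8.** *Let $\mathcal A,\mathcal B$ be disjoint compact sets of states, and let $t_0>0$ and $0\le Q_0<Q$. Suppose that*

*(a) from each point of $\mathcal A$, some input of cost at most $Q_0$ leads to the interior of $\mathcal B$ at time $t_0$;*

*(b) from each point of $\mathcal B$, every input of cost at most $Q$ leads to the interior of $\mathcal B$ at time $t_0$.*

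*Then the stationary distribution $\pi_\sigma$ satisfies $\pi_\sigma(\mathcal A)\le e^{-c/\sigma^2}$ for some $c>0$ and all small $\sigma$.*

*Proof.* The state at time $t_0$ depends continuously on the initial state and on the path $\int_0^\cdot v$ in the uniform norm. We use Schilder's theorem [15]. If $q$ is the infimum of the cost over a set of paths, the probability of that set is at least $e^{-(q+o(1))/(2k^2\sigma^2)}$ when it is open, and at most $e^{-(q-o(1))/(2k^2\sigma^2)}$ when it is closed.

By (a) and compactness, there are finitely many open sets of paths, each with $q\le Q_0$, such that every point of $\mathcal A$ is taken into $\mathcal B$ by all paths in one of them. The paths that take some point of $\mathcal B$ outside its interior form a closed set, which has $q\ge Q$ by (b).

In stationarity, entering and leaving $\mathcal B$ between times $0$ and $t_0$ are equally likely. Hence

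$$\pi_\sigma(\mathcal A)\,e^{-(Q_0+o(1))/(2k^2\sigma^2)}\le e^{-(Q-o(1))/(2k^2\sigma^2)}.\qquad ∎$$

### D. Proof of Theorem 3

We apply Lemma 8 with $\mathcal A$ a neighborhood of the nominal state and $\mathcal B$ a set of states with circulating flows.

**Step 1: the network.** For angles $x=(x_0,\dots,x_5)$ on a hexagon, let $V(x)=\sum_i(1-\cos(x_{i+1}-x_i))$, with indices modulo 6. Let $L_6$ be the unit-weight Laplacian of the hexagon. Let $d(x)$ be the Euclidean distance on the torus from $x$ to the circle of wound states

$$\Gamma=\{x:\ x_i=i\pi/3+\text{const}\}.$$

On $\Gamma$ we have $\nabla V=0$ and $\nabla^2V=L_6/2$. The least nonzero eigenvalue of $L_6$ is $1$. So there is a $d_0>0$ such that $d$ is smooth and

$$\nabla d^{\,T}L_6\nabla V\ge d/4\qquad\text{wherever }0<d\le2d_0. \tag{14}$$

In particular, $d(0)>2d_0$.

Set

$$p=(0,7,2,3,4,5),\qquad \chi(x)=\sum_ip_ie^{\mathbf jx_i}.$$

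Then $(\pi/3)p\in\Gamma$. Moreover,

$$\sum_ie^{\mathbf jsp_i}=(1+e^{3\mathbf js})(1+e^{2\mathbf js}+e^{4\mathbf js})=e^{7\mathbf js/2}q(s),$$

where $q(s)=2\cos(3s/2)(1+2\cos2s)$. Differentiation gives $|\chi(sp)|=|\tfrac72q(s)-\mathbf jq'(s)|$.

The function $q$ is positive on $[0,\pi/3)$ and has a double zero at $\pi/3$. Thus $\chi(sp)\ne0$ for $0\le s<\pi/3$, while $\chi$ vanishes on $\Gamma$. Since $|p|<11$, we also have $|\chi(x)|\le11\,d(x)$.

Choose the following constants in order:

- $s_1\in(0,\pi/3)$ with $d(s_1p)\le d_0/2$;
- an integer $R$ with $R|\chi(sp)|\ge100$ for $0\le s\le s_1$;
- $d_1=\min\{d_0,1/(100R)\}$.

For a large integer $n$, the network has a hub, labeled $0$, and $Rn^3$ disjoint hexagons. In $L$, each hexagon line has weight $n^{-2}$. Node $i$ of each hexagon is joined to the hub with weight $p_in^{-3}$, where weight zero means no line. The susceptances are these weights divided by $mk$. Note that $\max\tilde U\le54Rn$.

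A superscript $\ell$ denotes the coordinates of hexagon $\ell$. Constants in $O(\cdot)$ are absolute, and those in $O_n(\cdot)$ may depend on $n,k,\tau$. We first fix $n$ sufficiently large, independently of the other parameters, and then take $\mu$ sufficiently small.

**Step 2: contraction of each hexagon.** The definition of $\eta$ gives $\xi^\ell=n^{-2}\nabla V(\theta^\ell)+O(n^{-3}+|\eta|)$. Since $\theta^\ell=z^\ell-\xi^\ell$, the same holds with $z^\ell$ in place of $\theta^\ell$.

The spokes of weight $7n^{-3}$ give $D\ge7R\min_\ell(\xi_0-\xi_1^\ell)^2$. So the hub coordinate satisfies $|\xi_0|\le D^{1/2}+O(n^{-2}+|\eta|)$. With $\nu=\mu n^{-4}$, (12) yields

$$\dot z^\ell=-\nu\Big[L_6\nabla V(z^\ell)+O\big(n^{-1}+nD^{1/2}+n^2|\eta|\big)\Big].$$

Consider an interval $[t',t]$ on which $d(z^\ell)\le2d_0$. By (14), variation of constants and the Cauchy–Schwarz inequality,

$$d(z^\ell(t))\le e^{-\nu(t-t')/4}d(z^\ell(t'))+O\Big(\frac1n+\frac1n\Big(\mu\!\int_{t'}^t\! D\Big)^{1/2}+\Big(\mu\!\int_{t'}^t\!|\eta|^2\Big)^{1/2}\Big).$$

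Suppose the initial energy and the cost are bounded independently of $\mu$. By Lemma 7, the last term tends to zero with $\mu$. Consequently, for $n$ large and then $\mu$ small,

$$\mu\int_{t'}^tD\le200Rn\quad\Longrightarrow\quad d(z^\ell(t))\le e^{-\nu(t-t')/4}d(z^\ell(t'))+\frac{d_1}4. \tag{15}$$

**Step 3: a slow path that winds the hexagons.** In the slow time $\bar t=\mu t$, we construct a continuous path $Z$ and a piecewise smooth path $\Theta$, with finitely many jumps, such that

$$Z-\Theta=\nabla\tilde U(\Theta),\qquad \frac{dZ}{d\bar t}=-L(Z-\Theta),\qquad Z(0)=0. \tag{16}$$

Angles are real-valued in this construction, and all hexagons move identically. Write $(\varphi,x)$ for the hub and hexagon parts of $\Theta$, and $(\zeta,y)$ for those of $Z$. The first equation in (16) reads

$$y_i=x_i+n^{-2}\partial_iV(x)+n^{-3}p_i\sin(x_i-\varphi),\qquad \zeta=\varphi+f,$$

where $f=R\sum_ip_i\sin(\varphi-x_i)$.

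By the contraction principle, the equations for $y$ determine a smooth function $x(y,\varphi)$, which is $2\pi$-periodic in $\varphi$. It satisfies $x-y=O(n^{-2})$ and $\partial_\varphi x=O(n^{-3})$. Thus

$$f(y,\varphi)=R|\chi(y)|\sin(\varphi-\arg\chi(y))+O(n^{-2}),$$

and the same estimate holds after differentiation in $\varphi$.

Let $\mathcal Y$ be a compact neighborhood of $\{sp:0\le s\le s_1\}$, independent of $n$, on which $R|\chi|\ge50$. Fix $y\in\mathcal Y$. As $\varphi-\arg\chi(y)$ runs through $[0,\pi/4]$, we have $\partial_\varphi f\ge1$, and $f$ passes through all of $[2,10]$. During that passage, $\varphi+f$ increases by more than $2\pi$. By periodicity, *every* real $\zeta$ therefore has a representation

$$\zeta=\varphi+f(y,\varphi),\qquad 2\le f\le10,\qquad \partial_\varphi f\ge1.$$

The pairs $(y,\varphi)$ with $y\in\mathcal Y$ that satisfy these inequalities form a compact set, with $\varphi$ taken modulo $2\pi$. Near this set, (16) is a smooth differential equation in $(y,\varphi)$. So there is a fixed positive step length over which it can be solved from any such pair, with $1\le f\le11$ throughout. After each step we keep $Z$ and choose a new representation of $\zeta$. The resulting jumps of $\Theta$ are the slips of the hub.

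Along this path, $dy/d\bar t=n^{-3}fp+O(n^{-4})$. Stop when $s=n^{-3}\int f\,d\bar t$ reaches $s_1$. Since $f\ge1$, this happens at a time $\bar t_1\le s_1n^3$. Until then $y=sp+O(1/n)$, so $y$ does remain in $\mathcal Y$. The construction therefore ends after finitely many steps, with $d(y)\le3d_0/4$.

**Step 4: winding has bounded cost.** Start from the nominal state $\theta=\omega=\xi=0$. Let $\theta(t)=\Theta(\mu t)$ up to $t_1=\bar t_1/\mu$, except for one time unit at the start of each step. On those unit intervals, use cubic interpolation to make $\theta$ continuously differentiable.

Define $z$ by $\dot z=-\mu L(z-\theta)$ and $z(0)=0$. This gives a trajectory of (12) with input

$$v=k\tau\ddot\theta+k\dot\theta+\nabla\tilde U(\theta)-(z-\theta).$$

Since $\|e^{-\mu Lt}\|\le1$, we have $z(t)-Z(\mu t)=O_n(\mu)$. Hence $v=O_n(1)$ on the unit intervals, whose number does not depend on $\mu$. By (16), $v=O_n(\mu)$ elsewhere. The cost is thus at most a constant $Q_0$, uniformly for small $\mu$.

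At time $t_1$ we have $d(z^\ell)\le d_0$ and $W\le54Rn+O(1)+O_n(\mu)\le200Rn$. From then on let $v=0$. By (13), the hypothesis of (15) holds with $t'=t_1$. So $d(z^\ell)$ stays below $2d_0$, and every hexagon has $d(z^\ell)\le3d_1/4$ at the time

$$t_0=t_1+\frac4\nu\log\frac{2d_0}{d_1}.$$

Let $Q=Q_0+1$ and $W_*=\max\{W:|\omega|^2+|\eta|^2\le1\}$. Define

$$\mathcal B=\Big\{W\le W_*+\frac Q{2k}+1,\quad d(z^\ell)\le d_1\text{ for all }\ell\Big\}.$$

Our trajectory has $W\le Q_0/(2k)$ by (13), so it ends in the interior of $\mathcal B$. By continuity, the same input works from every point of $\mathcal A=\{W\le\varepsilon\}$, provided $\varepsilon>0$ is small enough, depending on $\mu$. For small $\varepsilon$, the sets $\mathcal A$ and $\mathcal B$ are disjoint. This verifies condition (a) of Lemma 8.

**Step 5: unwinding costs more.** Suppose $d(z^\ell)<2d_1$ for all $\ell$, and consider

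$$\Psi_z(\xi)=\tilde U(z-\xi)+\tfrac12|\xi|^2,\qquad \nabla\Psi_z(\xi)=\eta .$$

All values of $\nabla\tilde U$, and hence all critical points of $\Psi_z$, lie in the convex set

$$\mathcal K=\{\xi:\ |\xi_i^\ell|\le9n^{-2}\text{ for all }i,\ell\}.$$

For $\xi\in\mathcal K$ and $\theta=z-\xi$, the hub's diagonal entry in $\nabla^2\tilde U(\theta)$ has modulus at most

$$R\max_\ell|\chi(\theta^\ell)|\le22Rd_1+O(n^{-2})\le\tfrac14 .$$

The rest of the hub's row has Euclidean norm $O(n^{-3/2})$, and the block of the hexagon nodes has norm $O(n^{-2})$. Thus $\nabla^2\Psi_z\succeq I/2$ on $\mathcal K$.

It follows that $\Psi_z$ has exactly one critical point $\xi^*(z)$, which is its minimizer and depends smoothly on $z$. The function $F(z)=\Psi_z(\xi^*)$ satisfies $0\le F\le54Rn$ and $\nabla F=\xi^*$.

For any $\xi$, the point $\xi-\eta=\nabla\tilde U(z-\xi)$ lies in $\mathcal K$. Since $\nabla\tilde U$ is $\|L\|$-Lipschitz, $|\nabla\Psi_z(\xi-\eta)|\le\|L\||\eta|$. Strong convexity on $\mathcal K$ then gives $|\xi-\xi^*|\le(1+2\|L\|)|\eta|$. Along (12), therefore,

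$$\dot F=-\mu(\xi^*)^TL\xi\le-\tfrac12\mu D+O_n(\mu|\eta|^2).$$

Now start in $\mathcal B$ with any input of cost at most $Q$. As long as all $d(z^\ell)<2d_1$, Lemma 7 gives, for small $\mu$,

$$\mu\int_0^tD\le108Rn+O_n(\mu)\le200Rn .$$

By (15), $d(z^\ell(t))\le e^{-\nu t/4}d_1+d_1/4$. So the level $2d_1$ is never reached, and $d(z^\ell(t_0))\le3d_1/4$.

Since $t_0\to\infty$ as $\mu\to0$, Lemma 7 also provides a time in $[0,t_0]$ at which $|\omega|^2+|\eta|^2\le1$. By (13), $W(t_0)\le W_*+Q/(2k)$. This verifies condition (b).

**Step 6: conclusion.** Fix any sufficiently small $\mu>0$. By Lemma 8, $\pi_\sigma\{W\le\varepsilon\}\to0$, so $\liminf_{\sigma\to0}\mathbb EW\ge\varepsilon$.

The stationary second moments are finite, and Itô's formula for $W$ gives

$$k\,\mathbb E|\omega|^2+\mu\,\mathbb ED=\frac{kN\sigma^2}{2\tau}.$$

The entries of $\nabla\tilde U$ sum to zero, so the network averages of $\omega$ and $\xi$ obey a stable linear system driven only by the noise. Together these facts give $\mathbb E(|\omega|^2+|\xi|^2)\to0$. Hence

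$$\liminf_{\sigma\to0}\mathcal P_{\rm DAPI}=\frac{2\alpha}{mk}\liminf_{\sigma\to0}\mathbb E\tilde U\ge\frac{2\alpha\varepsilon}{mk}>0 .$$

The statement about the ratio follows from Theorem 1(a). ∎

### E. Proof of Proposition 4

On a tree, the equilibria of (12) have $\omega=\xi=0$ and every line angle equal to $0$ or $\pi$. They are finite in number. By (13) and LaSalle's principle, every undisturbed trajectory converges to one of them.

We claim that every state can be steered into $\{W<\varepsilon\}$ at cost below $q$, for any $\varepsilon,q>0$. For given $\varepsilon$ and $q$, the states with this property form an open set. It therefore suffices to treat the equilibria, which we do in order of increasing energy.

At a non-nominal equilibrium, changing a line angle that equals $\pi$ lowers $W$. The linearization there is controllable, since $\nabla^2\tilde U$ enters through the input channel. An arbitrarily cheap input therefore reaches a state of lower energy, from which the undisturbed trajectory converges to an equilibrium already treated. This proves the claim.

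Take $\mathcal B=\{W\le\varepsilon\}$ and $\mathcal A=\{2\varepsilon\le W\le\bar W\}$, with $\varepsilon$ small and $\bar W$ large. The nominal linearization is exponentially stable [4]. On $\{W\le2\varepsilon\}$ there is thus a positive definite quadratic form $S$ with $\dot S\le-c_1S+c_2|v|^2$, where $c_1,c_2>0$. By (13), trajectories from $\mathcal B$ with cost at most $2k\varepsilon$ stay in this region. Condition (b) of Lemma 8 therefore holds for some $Q>0$ and all large $t_0$.

The claim, compactness, and the invariance of $\{W<\varepsilon\}$ under zero input give condition (a), with $Q_0=Q/2$, for all large $t_0$. Hence $\pi_\sigma(\mathcal A)$ is exponentially small in $\sigma^{-2}$. So is $\pi_\sigma\{W>\bar W\}$, because $(\omega,\xi)$ is a bounded vector plus $\sigma$ times a Gaussian vector. The mass outside any neighborhood of the nominal state is therefore exponentially small.

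Let $X$ be local coordinates at the nominal state, and let $\phi\ge0$ be a smooth cutoff equal to one near $X=0$. Given a quadratic form $Y(X)$, let $S_Y$ be the quadratic form whose derivative along the undisturbed linearized system is $-Y$. Itô's formula for $\phi S_Y$ gives, in stationarity,

$$\mathbb E[\phi Y]=\sigma^2\bar Y+O\big(\mathbb E[\phi|X|^3]\big)+o(\sigma^2),$$

where $\sigma^2\bar Y$ is the stationary mean of $Y$ in the linear model and the constants may depend on the system.

The concentration just proved gives $\mathbb E[\phi|X|^3]=o(\mathbb E[\phi|X|^2])+o(\sigma^2)$. Taking $Y=|X|^2$ shows that $\mathbb E[\phi|X|^2]=O(\sigma^2)$. Taking $Y=\alpha\theta^TL_B\theta=\mathbf P^{\rm loss}+O(|X|^4)$ then gives the stated limit. The comparison with droop control follows from (4) and Theorem 1(b). ∎
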